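# Conditional Tests for Ultrahigh Dimensional Regression Coefficients When the Conditioning Set Nearly Exhausts the Sample

Claude

*Autonomous unpublished manuscript*

**Abstract:** We test an ultrahigh-dimensional block of linear regression coefficients, given $q$ other predictors and $n$ observations. The conditional U-statistic test of Guo, Zhong, Duan and Cui (2022) is asymptotically normal when $q=O(n^a)$ with $a<1/3$, the two blocks are weakly correlated, and the errors are homoskedastic. We modify its kernel by a projection and prove asymptotic normality, under the null and local alternatives, whenever $n-q-\sqrt{2n}\to\infty$. We assume that the tested predictors are an arbitrary linear function of the conditioning ones plus independent innovations satisfying a fourth-moment and a trace condition. The conditioning design is unrestricted. The errors need uniformly integrable squares, and their variances may depend on the design if they stay within constant factors of each other. With bounded fourth error moments, a new variance estimator gives a feasible heteroskedasticity-robust test when $n-q\ge(1+c)\sqrt{2n}$. The constant $\sqrt2$ is sharp in the following sense. In a Gaussian model with $2n/(n-q)^2\to\gamma<\infty$ and isotropic local alternatives of strength $\theta$, no residual-based test with asymptotically exact size under such heteroskedasticity has limiting power above $\Phi(-z_\alpha+\theta\sqrt{(1-\gamma)_+})$. Our test attains this bound when $\gamma<1$.

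*Key words and phrases:* Conditional test, heteroskedasticity, many nuisance parameters, power envelope, U-centering, ultrahigh dimensionality.

## 1. Introduction

A large group of predictors is often assessed after adjustment for another group. For example, a set of genes may be tested given batch effects, clinical variables and genes found in earlier studies. The adjustment set can itself be large, need not have sparse effects, and is usually correlated with the variables under test. We ask how large it can be before a conditional test ceases to work.

Consider the model
$$Y=\alpha_0\mathbf 1_n+X_0\beta_0+X_1\beta_1+\varepsilon,\tag{1.1}$$
where $X_0$ is $n\times q$, $X_1$ is $n\times(p-q)$, and $p$ may be far larger than $n$. For a given $\beta_{10}$, the hypotheses are
$$H_0:\beta_1=\beta_{10}\qquad\text{versus}\qquad H_1:\beta_1\ne\beta_{10}.\tag{1.2}$$

Zhong and Chen (2011) and Cui, Guo and Zhong (2018) developed U-statistic tests of the whole coefficient vector. Lan, Wang and Tsai (2014) and Wang and Cui (2015) treated a subvector. Guo et al. (2022) proposed the conditional U-statistic test (CUT). They derived its null and local distributions for elliptical designs and homoskedastic errors, with $q=O(n^a)$, $a<1/3$, and weak dependence between $X_0$ and $X_1$. Chen, Li and Chen (2023) and Yang, Guo and Zhu (2024) allow $q>n$, and the latter also allow strong dependence, but both rely on sparse nuisance parameters. The heteroskedasticity-robust test of Lim et al. (2026) likewise assumes sparsity, and tests $o(n)$ restrictions.

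Without sparsity, Cattaneo, Jansson and Newey (2018) obtained robust inference on a fixed number of coefficients when all leverages are below one half. Anatolyev and Sølvsten (2023) test many restrictions under heteroskedasticity; see also Kolesár et al. (2026) and Sunada, Matsushita and Otsu (2026). Their procedure needs $p<n$, and its exact size requires leave-three-out determinants bounded away from zero, which excludes $q/n\to1$.

This paper makes three contributions.

First, we project the kernel of the CUT and prove asymptotic normality whenever $n-q-\sqrt{2n}\to\infty$. We assume that $X_1$ is linear in $X_0$ up to independent innovations with fourth-moment and trace conditions. The strength of the dependence is unrestricted, and bounded heteroskedasticity is allowed. Under the conditions of Guo et al. (2022), we recover their limiting power.

Second, we construct a variance estimator that needs no bound on the leverages. For errors with bounded fourth moments and comparable variances, we bound the size error of the resulting test on every fixed design in terms of one computable index. The index vanishes for the designs above when $n-q\ge(1+c)\sqrt{2n}$.

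Third, for Gaussian designs and isotropic local alternatives, we find the power envelope of residual-based tests whose size is asymptotically exact under bounded heteroskedasticity. The envelope falls to the level at $n-q\sim\sqrt{2n}$, and our test attains it above this boundary.

The projection itself is not new. It is closely related to the estimator of Rao (1970), and with only an intercept it is the U-centering of Székely and Rizzo (2014). Chao, Swanson and Woutersen (2023) use this diagonal correction for instrumental variables, and Cai, Li and Guo (2026) use it to test peer effects. The dimension count behind $\sqrt{2n}$ appears in Dobriban et al. (2018), who ask when the Hadamard square of the residual projection is invertible. We do not need that invertibility. To our knowledge, the limit theory in this range of $q$, the variance estimator and the envelope are new.

Section 2 defines the statistic and gives its asymptotic distributions. Section 3 treats variance estimation, Section 4 gives the envelope, and Section 5 discusses limitations. Proofs are in the Appendix.

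## 2. A Projected Conditional Test

### 2.1. Test statistic

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{op}$ and $\|\cdot\|_*$ for the operator and nuclear norms, and $\circ$ for the entrywise product. Let $W=(\mathbf 1_n,X_0)$, and let $M$ be the projection onto the orthogonal complement of its columns. Put $h_i=M_{ii}$ and $m=\operatorname{tr}M\ge n-q-1$. Define
$$\mathcal A=\{B=B^{T}:\ BW=0,\ B_{11}=\dots=B_{nn}=0\}.$$
A quadratic form with matrix in $\mathcal A$ is free of $(\alpha_0,\beta_0)$ and has null mean zero, whatever the error variances.

Let $\Pi$ be the Frobenius projection onto $\mathcal A$. Explicitly, $\Pi K=M\{K-\operatorname{diag}(\lambda)\}M$, where $(M\circ M)\lambda$ equals the diagonal of $MKM$. These are normal equations, so a solution always exists. Also,
$$N:=\dim\mathcal A=\frac{m(m+1)}2-\operatorname{rank}(M\circ M)\ \ge\ \frac{m(m+1)}2-n.\tag{2.1}$$
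With $Y^*=Y-X_1\beta_{10}$, the test statistic is
$$T_n=Y^{*T}AY^*,\qquad A=\Pi(X_1X_1^T).\tag{2.2}$$
When $q=0$, $T_n/(2N)$ is the U-statistic of Zhong and Chen (2011).

### 2.2. Asymptotic distributions

Let $L$ and $c$ be positive constants. Let $\mathcal X$ denote the design together with the scales $s_i\ge0$ introduced below.

**(A1)** Given $\mathcal X$, the errors are independent and centered, with variances $\sigma_i^2\ge\sigma^2>0$. Moreover, $E\{\varepsilon_i^2I(|\varepsilon_i|>t\sigma)\mid\mathcal X\}\le\sigma^2\omega(t)$ for a fixed function with $\omega(t)\to0$ as $t\to\infty$.

**(A2)** $X_1=W\Theta+Z$ for some $\Theta$, and the rows of $Z$ are $s_i\Gamma\xi_i$, with $\Gamma$ nonrandom. Given $X_0$ and the $s_i$, the $\xi_i$ are independent and centered, have identity covariance, and satisfy $E(x^T\xi_i)^4\le L\|x\|^4$ for all $x$. The matrix $\Sigma=\Gamma\Gamma^T$ satisfies $\operatorname{tr}\Sigma^4=o(\tau^2)$, where $\tau=\operatorname{tr}\Sigma^2$.

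**(A3)** Either (a) all $s_i=1$ and $n-q-\sqrt{2n}\to\infty$, or (b) $\sum_i(s_i^2-1)^2=o_P(n)$ and $q\le(1-c)n$.

Condition (A1) lets $\sigma_i$ depend on the entire design. Condition (A2) places no restriction on $X_0$ or $\Theta$, and no upper bound on $p$. Case (a) of (A3) covers jointly Gaussian predictors, and also innovations that are multivariate $t$ with a fixed number of degrees of freedom above four. Case (b) serves to include jointly elliptical predictors. By (2.1), $N/m\to\infty$ in both cases.

The conditional null variance of $T_n$ is $v_n=2\sum_{i,j}A_{ij}^2\sigma_i^2\sigma_j^2$.

**Theorem 1.** *Assume (A1)–(A3). Under $H_0$,*
$$\sup_x\big|P(T_n/\sqrt{v_n}\le x\mid\mathcal X)-\Phi(x)\big|\to0$$
*in probability, uniformly over the error laws allowed by (A1).*

Next put $\delta=\beta_1-\beta_{10}$ and $b_j=\delta^T\Sigma^j\delta$. We consider the local alternatives
$$r_n:=(b_1+mb_3/\tau)/\sigma^2\to0.\tag{2.3}$$
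Let $e_i$ be the coordinate vectors, and define
$$\pi_{ij}=\tfrac12\|\Pi(e_ie_j^T+e_je_i^T)\|^2,\qquad N_s=\sum_{i<j}\pi_{ij}s_i^2s_j^2.$$
Then $N_s=N$ in case (a), and $N_s/N\to1$ in probability in case (b).

**Theorem 2.** *Assume (A1)–(A3) and (2.3).*

*(i) The conclusion of Theorem 1 holds for $(T_n-2N_sb_2)/\sqrt{v_n}$. Moreover, $\|A\|^2/(2N\tau)\to1$ in probability.*

*(ii) Suppose that all $\sigma_i=\sigma$, and put $\hat\sigma^2=\|MY^*\|^2/m$. The test that rejects when $T_n>\sqrt2\,\hat\sigma^2\|A\|z_\alpha$, with $z_\alpha=\Phi^{-1}(1-\alpha)$, has rejection probability $\Psi_n+o(1)$, where*
$$\Psi_n=\Phi\Big(-z_\alpha+\frac{\sqrt N\,\delta^T\Sigma^2\delta}{\sigma^2\sqrt{\operatorname{tr}\Sigma^2}}\Big).\tag{2.4}$$

For comparison, let $\Sigma_{00},\Sigma_{01},\Sigma_{11}$ be the covariance blocks of the predictors, and put $\tau_1=\operatorname{tr}\Sigma_{11}^2$. Guo et al. (2022) assume the following.

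- (C1) $p-q\to\infty$, $\Sigma_{11}>0$ and $\operatorname{tr}\Sigma_{11}^4=o(\tau_1^2)$.
- (C2) The predictor vectors are i.i.d. copies of $\mu+\Gamma_*RU$. Here $U$ is uniform on the unit sphere of $\mathbb R^p$, and $R\ge0$ is independent of $U$, with $ER^2=p$ and $\operatorname{Var}(R^2)=O(p)$.
- (C3) $q=O(n^a)$ with $0\le a<1/3$, and $\Sigma_{00}$ has bounded eigenvalues (which we read as bounded above and below).
- (C4) $\operatorname{tr}(\Sigma_{01}\Sigma_{11}\Sigma_{10})=o(n^{-2a}\tau_1)$.

Their local alternatives are
$$\delta^T\Sigma_{11}\delta=o(n^{-a}),\quad\delta^T\Sigma_{11}^3\delta=o(n^{-1-a}\tau_1),\quad\|\Sigma_{01}\delta\|^2=o(n^{a-1}).\tag{2.5}$$

**Proposition 1.** *Assume (C2), with $\Sigma_{00}$ nonsingular. Let the errors be independent of the design and i.i.d. from a fixed centered law with variance $\sigma^2>0$. Put $\Sigma=\Sigma_{11}-\Sigma_{10}\Sigma_{00}^{-1}\Sigma_{01}$.*

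*(i) If $q\le(1-c)n$ and $\operatorname{tr}\Sigma^4=o(\tau^2)$, then (A1)–(A3) hold.*

*(ii) Conditions (C1), (C3) and (C4) imply the hypotheses of (i). Under them, (2.5) implies (2.3), and $\Psi_n$ differs by $o(1)$ from the CUT power $\Phi\{-z_\alpha+n\delta^T\Sigma_{11}^2\delta/(\sigma^2\sqrt{2\tau_1})\}$.*

Thus the projected test covers the whole setting of their Theorems 1 and 2, with no loss of power.

## 3. Conditional Test with Estimated Variance

### 3.1. A spectral variance estimator

When $q/n\to1$, the individual variances $\sigma_i^2$ need not be identified. However, $v_n$ is a quadratic form in these variances with matrix $2A\circ A$. Under $H_0$, the squared entries of $AY^*$ are unbiased for $A\circ A$ applied to the same variances. We therefore invert $A\circ A$ with a spectral cutoff, a standard device in inverse problems.

Suppose $A\ne0$, and omit indices with $h_i=0$, whose rows in $A$ vanish. Put $\bar A=A/\|A\|$ and $G=\bar A\circ\bar A$, and define
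$$\mu_i=\sum_jG_{ij}+\frac{h_i}m,\qquad\phi_i^2=\sum_j\frac{G_{ij}^2}{\mu_j},\qquad F^2=\sum_i\frac{\phi_i^2}{\mu_i},\qquad w_i=\mu_i+\frac{\phi_i}F,$$
with $\phi_i\ge0$ and $F>0$. Let $Q_{ij}=G_{ij}/\sqrt{w_iw_j}$, and let $(\lambda_l,f_l)$ be the orthonormal eigenpairs of $Q$. Put $y_i=(\bar AY^*)_i^2/\sqrt{w_i}$. For a cutoff $\eta>0$ depending only on the design, set
$$\hat v_n=2\|A\|^2\sum_{l:\,|\lambda_l|>\eta}\frac{(f_l^Ty)^2}{\lambda_l},\qquad S_n=\frac{T_n}{\sqrt{\hat v_n}}.\tag{3.1}$$
We put $S_n=0$ if $A=0$ or $\hat v_n\le0$. The test rejects when $S_n>z_\alpha$.

### 3.2. Size and power

The accuracy of the test is governed by the computable index
$$\kappa=F^2\operatorname{tr}\bar A^4.$$
The factor $\operatorname{tr}\bar A^4$ controls the normal approximation, and $F$ measures how unevenly the mass of $G$ is spread. Write
$$u=X_1\delta,\qquad\zeta=\|\bar Au\|^2/\sigma^2,\qquad\Delta=u^TAu/\sqrt{v_n}.$$

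**Theorem 3.** *Fix any design with $A\neq0$. Let the errors be independent and centered, with $\sigma_i^2\ge\sigma^2>0$ and $E\varepsilon_i^4\le L\sigma^4$. For every $\beta_1$ and every $x$,*
$$|P(S_n>x)-\Phi(\Delta-x)|\le C(1+|x|)\Big\{\kappa^{1/16}+\eta+\frac{\kappa^{1/2}+\zeta+F^2\zeta^2}{\eta^4}\Big\},$$
*where $C$ depends only on $L$. In particular, with $\eta=\kappa^{1/10}$ the size differs from $\alpha$ by at most $C(L,\alpha)\kappa^{1/16}$.*

**Corollary 1.** *Assume (A1)–(A3), $E(\varepsilon_i^4\mid\mathcal X)\le L\sigma^4$ and $n-q\ge(1+c)\sqrt{2n}$. Then $F=O_P(1)$ and $\kappa=O_P(m^{-1}+\operatorname{tr}\Sigma^4/\tau^2)$. If $\eta=\max(\kappa^{1/10},1/\log m)$ and $r_n\log^4m\to0$, then*
$$P(S_n>z_\alpha\mid\mathcal X)-\Phi(-z_\alpha+2N_sb_2/\sqrt{v_n})\to0$$
*in probability, uniformly over the allowed error laws. In particular, the size tends to $\alpha$, and for homoskedastic errors the power is $\Psi_n+o(1)$.*

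## 4. The Largest Conditioning Set

We now show that the boundary $\sqrt{2n}$ is not peculiar to our statistic. Let the rows of $X_0$ be i.i.d. nondegenerate Gaussian vectors. Let $X_1=W\Theta+Z$, where $\Theta$ is fixed and $Z$ is independent of $X_0$, with i.i.d. $N(0,1)$ entries. With $k=p-q$ and $m=n-q-1$, assume
$$2n/m^2\to\gamma\in[0,\infty),\qquad m\le k\le m^{c_0}\ \text{ for some }c_0<2.\tag{4.1}$$
For $\theta>0$, let $P_\theta$ be the alternative with independent $N(0,1)$ errors and an independent random coefficient
$$\delta\sim N(0,\vartheta I_k),\qquad\vartheta=\theta\sqrt2/(m\sqrt k).$$

Let $\mathcal N$ be the class of null models with conditionally independent $N(0,\sigma_i^2)$ errors, where each $\sigma_i^2\in[1/2,2]$ is a function of the design. A *residual-based test* is a $[0,1]$-valued function $\varphi_n$ of the design and $MY^*$; equivalently, it is invariant to changes in $(\alpha_0,\beta_0)$. We call it *asymptotically exact* if $\sup_{\mathcal N}|E\varphi_n-\alpha|\to0$. Put
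$$\Psi^*(\theta)=\Phi\big(-z_\alpha+\theta\sqrt{(1-\gamma)_+}\big).$$

**Theorem 4.** *In this model, the following hold.*

*(i) Every asymptotically exact residual-based test satisfies $\limsup_nE_\theta\varphi_n\le\Psi^*(\theta)$ for all $\theta>0$.*

*(ii) If a residual-based test satisfies only $\limsup_n\sup_{\mathcal N}E\varphi_n\le\alpha$, then $\limsup_nE_\theta\varphi_n\le\Psi^*(\theta)+o(\theta)$ as $\theta\downarrow0$. When $\gamma=0$, the bound holds for all $\theta$ without the remainder.*

*(iii) If $\gamma<1$, the test of Corollary 1 is asymptotically exact and its power tends to $\Psi^*(\theta)$.*

**Remark 1.** Against these alternatives, robustness costs no power when $(n-q)/\sqrt n\to\infty$. When $n-q$ is of order $\sqrt n$, it multiplies the signal by $\sqrt{(1-\gamma)_+}$.

**Remark 2.** The lower bound uses variances that depend on the whole design. We do not claim that the boundary is necessary for homoskedastic errors. Nor do we exclude conservative tests with power against large $\theta$ when $\gamma\ge1$.

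## 5. Discussion

Under (A1) and (A2) with unit scales, the projected conditional test remains asymptotically normal until about $\sqrt{2n}$ residual degrees of freedom are left. Theorem 4 shows that this boundary is sharp for asymptotically exact, heteroskedasticity-robust, residual-based tests.

Some restrictions remain. For non-Gaussian jointly elliptical predictors we cover only $q\le(1-c)n$. Corollary 1 needs fourth moments, a slightly smaller range of $q$, and a logarithmic factor in the local condition, none of which Theorem 2 needs. The index $\kappa$ does not vanish when $A$ consists of small diagonal blocks. Finally, we report no simulations, and the choice of $\eta$ in small samples needs numerical study.

## Appendix

## A. Technical Proofs

Except in the proof of Theorem 4, we rescale so that $\sigma=1$. The letter $C$ denotes constants that do not depend on $n$. For independent centered variables $V_i$, expanding the fourth power gives
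$$E\Big(\sum_iV_i\Big)^4\le3\Big\{\sum_i(EV_i^4)^{1/2}\Big\}^2.\tag{A.1}$$
The first lemma is a version of a classical result (de Jong (1987)).

**Lemma 1.** *Let $B$ be symmetric with zero diagonal and $\|B\|=1$. Let the $\varepsilon_i$ be independent and centered, with $\sigma_i^2\ge1$. Let $d$ be the Kolmogorov distance between the standardized form $\varepsilon^TB\varepsilon$ and $N(0,1)$. If $E\varepsilon_i^4\le L$, then $d\le C\|B\|_{op}^{1/4}$. Under the tail condition in (A1) alone, $d\to0$ uniformly as $\|B\|_{op}\to0$.*

**Proof of Lemma 1.** The variance of the form lies in $[2,2L]$. Take a test function with $|f'''|\le1$, and replace the errors one at a time by $N(0,\sigma_i^2)$ variables. The form is affine in its $i$th argument. By (A.1), the slope has third absolute moment at most $C(B^2)_{ii}^{3/2}$. The total change in $Ef$ is therefore at most $C\sum_i(B^2)_{ii}^{3/2}\le C\|B\|_{op}$.

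The Gaussian form equals $\sum_l\nu_l(g_l^2-1)$, with independent standard normal $g_l$, $\max_l|\nu_l|\le C\|B\|_{op}$ and $\sum_l\nu_l^2\le C$. Replacing each summand by a normal variable of the same variance costs at most $C\|B\|_{op}$ in total. Smoothing indicators at scale $\epsilon$ gives $d\le C(\|B\|_{op}\epsilon^{-3}+\epsilon)$. Take $\epsilon=\|B\|_{op}^{1/4}$.

For the last claim, truncate $\varepsilon_i$ at $t$ and recenter, obtaining $\varepsilon_i'$. For large $t$ these variables have variances at least $1/4$, and $E(\varepsilon^TB\varepsilon-\varepsilon'^TB\varepsilon')^2\le C\omega(t)$. Apply the first part to $2\varepsilon'$, and then let $t\to\infty$. ∎

In the next two lemmas, $X_0$ and the $s_i$ are fixed. The letters $a,b$ denote unordered pairs of distinct indices. For $a=\{i,j\}$, put
$$J_a=(e_ie_j^T+e_je_i^T)/\sqrt2,\qquad\Omega_a=\Pi J_a,\qquad\Pi_{ab}=\langle\Omega_a,\Omega_b\rangle.$$
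Thus $\pi_a=\Pi_{aa}$. Let $P^{(i)}$ be the matrix with $(j,l)$ entry $\Pi_{ij,il}$, whose $i$th row and column are zero.

**Lemma 2.** *We have $\sum_a\pi_a=N$, $\sum_b\Pi_{ab}^2=\pi_a$ and $\pi_{ij}\le2h_ih_j$. Moreover,*
$$0\preceq P^{(i)}\preceq2h_iI,\qquad\sum_a\Omega_a^2\preceq mI.$$

**Proof of Lemma 2.** The $J_a$ are orthonormal and their span contains $\mathcal A$. Hence $(\Pi_{ab})$ is a projection matrix of rank $N$, which gives the two identities. Since $\Pi B=\Pi(MBM)$, we have $\pi_{ij}\le h_ih_j+M_{ij}^2\le2h_ih_j$. For the same reason,
$$D_i(x):=\|\Pi(e_ix^T+xe_i^T)\|^2\le4h_i\|x\|^2.$$
Finally, $x^TP^{(i)}x=D_i(x)/2$ and $\sum_a\|\Omega_ax\|^2=\sum_iD_i(x)/4$. ∎

Put $t_i=\max(1,s_i)$ and $t_{\{i,j\}}=t_it_j$.

**Lemma 3.** *Suppose $\sum_ih_it_i^2\le Lm$ and $\sum_a\pi_at_a^4\le LN$. Let $x_1,\dots,x_n$ be independent centered vectors with $E(z^Tx_i)^4\le Lt_i^4\|z\|^4$ for all $z$. Let $H_1,H_2$ be symmetric, with $H_1E(x_ix_i^T)H_2=s_i^2H_1H_2$. Put $K^{(r)}_{ij}=x_i^TH_rx_j$ and $A_r=\Pi K^{(r)}$. Then*
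$$E\langle A_1,A_2\rangle=2N_s\operatorname{tr}(H_1H_2),\qquad\operatorname{Var}\langle A_1,A_2\rangle\le CN\big(\|H_1\|^2\|H_2\|^2+m\|H_1H_2\|_*^2\big).\tag{A.2}$$
*If $H_1=H_2=H$, then also*
$$E\operatorname{tr}A_1^4\le C\big(mN\|H\|^4+N^2\|H^2\|^2\big),\qquad E\sum_{i\ne j}\frac{(A_1)_{ij}^4}{h_ih_j}\le CN\|H\|^4.\tag{A.3}$$

**Proof of Lemma 3.** *Step 1: fourth moments.* For fixed coefficients $c_a$, we claim that
$$E\Big(\sum_ac_aK_a^{(r)}\Big)^4\le C\|H_r\|^4\Big(\sum_ac_a^2t_a^2\Big)^2.\tag{A.4}$$
By decoupling (de la Peña and Giné (1999, Theorem 3.1.1)), the left side is at most $CE(\sum_ix_i^Tz_i)^4$. Here $z_i=H_r\sum_{j\ne i}c_{ij}x_j'$, and $(x_j')$ is an independent copy of $(x_j)$. Conditioning on the copy, (A.1) bounds this by $CE(\sum_it_i^2\|z_i\|^2)^2$. Minkowski's inequality and (A.1), applied to each coordinate of each $z_i$, give (A.4).

Since $\Pi$ annihilates diagonal matrices, $A_r=\sqrt2\sum_aK_a^{(r)}\Omega_a$. Its entry at the pair $b$ is $\sum_a\Pi_{ba}K^{(r)}_a$. By (A.4) and the Cauchy–Schwarz inequality, this entry has fourth moment at most $C\|H_r\|^4\pi_b\sum_a\Pi_{ab}^2t_a^4$. Summing with Lemma 2 proves the second bound in (A.3).

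*Step 2: a common decomposition.* Let
$$\Xi=\sum_{a,b}K^{(1)}_aK^{(2)}_bC_{ab}.$$
In the *scalar case* $C_{ab}=\Pi_{ab}$, and $2\Xi=\langle A_1,A_2\rangle$. In the *matrix case* $H_1=H_2$ and $C_{ab}=\Omega_a\Omega_b$, and $2\Xi=A_1^2$. Take the Hoeffding decomposition of each product, according to whether $a$ and $b$ share zero, one or two indices. This gives
$$\Xi=\operatorname{tr}(H_1H_2)\sum_{i<j}s_i^2s_j^2C_{ij,ij}+R_0+R_1+R_2.$$
Here $R_0$ collects the components of $K^{(1)}_aK^{(2)}_b$ that are centered in every vector indexed by $a\cup b$, and
$$R_1=\sum_i\big(x_i^TH_1H_2x_i-Ex_i^TH_1H_2x_i\big)\sum_{j\ne i}s_j^2C_{ij,ij},$$
$$R_2=\sum_{j\ne l}(x_j^TH_1H_2x_l)\,c_{jl},\qquad c_{jl}=\sum_{i\ne j,l}s_i^2C_{ij,il}.$$
The first term of the decomposition is the mean, which proves the identity in (A.2).

*Step 3: bounds on the terms.* Terms of $R_0$ with different index sets are orthogonal, and at most six terms share an index set. By (A.4) and the Cauchy–Schwarz inequality,
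$$E\|R_0\|^2\le C\|H_1\|^2\|H_2\|^2\sum_{a,b}t_a^2t_b^2\|C_{ab}\|^2.$$
The double sum is at most $\sum_at_a^4\sum_b\|C_{ab}\|^2$. By Lemma 2, this is at most $LN$ in the scalar case and $LmN$ in the matrix case. In the matrix case the same double sum, multiplied by $\|H\|^4$, also bounds $\|E\Xi\|^2$.

The singular value decomposition and Minkowski's inequality give $E(x_i^TH_1H_2x_i)^2\le Lt_i^4\|H_1H_2\|_*^2$. Also, $\|C_{aa}\|\le\pi_a$ and $\sum_j\pi_{ij}\le2m$. Hence
$$E\|R_1\|^2\le C\|H_1H_2\|_*^2\sum_it_i^4\Big(\sum_jt_j^2\pi_{ij}\Big)^2\le CmN\|H_1H_2\|_*^2.$$

Finally, $E\|R_2\|^2\le C\|H_1H_2\|^2\sum_{j\neq l}t_j^2t_l^2\|c_{jl}\|^2$. In the scalar case, the $c_{jl}$ are entries of $\mathsf P=\sum_is_i^2P^{(i)}$, and $0\preceq\mathsf P\preceq2LmI$. The sum is then at most
$$\sum_jt_j^4(\mathsf P^2)_{jj}\le2Lm\sum_jt_j^4\mathsf P_{jj}\le CmN.$$
In the matrix case, $\|c_{jl}\|^2\le(\sum_it_i^2\pi_{ij})(\sum_it_i^2\pi_{il})$, so the sum is at most $CN^2$.

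Combining these bounds, and using $\|H_1H_2\|\le\|H_1H_2\|_*$ and $\|H^2\|_*=\|H\|^2$, completes the proof. ∎

**Proof of Theorems 1 and 2.** We first check the hypotheses of Lemma 3 on the scales, for a sufficiently large $L$. They are immediate in case (a). In case (b), $m\asymp n$ and $N\asymp n^2$. They then hold with probability tending to one, because $h_i,\pi_a\le1$ and $\sum_it_i^4\le n+o_P(n)$. Moreover, $|N_s-N|\le\sum_{i,j}|s_i^2s_j^2-1|=o_P(n^2)$.

Since $MX_1=MZ$, we have $A=\Pi(ZZ^T)$, and we may replace $u=X_1\delta$ by $Z\delta$. We apply Lemma 3 three times, conditionally on $X_0$ and the $s_i$. Put $H=\Gamma^T\Gamma$ and $\tilde\delta=\Gamma^T\delta$.

First take $x_i=s_i\xi_i$ and $H_1=H_2=H$. Since $N/m\to\infty$,
$$\|A\|^2=2N\tau\{1+o_P(1)\},\qquad\operatorname{tr}\bar A^4=O_P\Big(\frac mN+\frac{\operatorname{tr}\Sigma^4}{\tau^2}\Big)=o_P(1).\tag{A.5}$$

Next take $H_1=H$ and $H_2=\tilde\delta\tilde\delta^T$. Then $\langle A_1,A_2\rangle=u^TAu$, $\operatorname{tr}(H_1H_2)=b_2$, $\|H_2\|=b_1$ and $\|H_1H_2\|_*^2=b_1b_3$. Therefore,
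$$u^TAu=2N_sb_2+O_P\big(r_n\sqrt{N\tau}\big).\tag{A.6}$$

Last, append an independent $N(0,1)$ coordinate $g_i$ to $x_i$, and take
$$H_1=\begin{pmatrix}H&0\\0&0\end{pmatrix},\qquad H_2=\begin{pmatrix}0&\tilde\delta\\\tilde\delta^T&0\end{pmatrix}.$$
Then $\langle A_1,A_2\rangle=2g^TAu$, $\operatorname{tr}(H_1H_2)=0$, $\|H_2\|^2=2b_1$ and $\|H_1H_2\|_*^2=b_3$. Hence $E\|Au\|^2\le CN\tau r_n$, and
$$\zeta=O_P(r_n).\tag{A.7}$$

Now write
$$T_n-2N_sb_2=\varepsilon^TA\varepsilon+2\varepsilon^TAu+(u^TAu-2N_sb_2),$$
and note that $v_n\ge2\|A\|^2$. Given $\mathcal X$, the middle term has mean zero and variance at most $C\zeta\|A\|^2$. By (A.5)–(A.7), the last two terms are negligible relative to $\sqrt{v_n}$. Lemma 1 applies to the first term, because $\|\bar A\|_{op}^4\le\operatorname{tr}\bar A^4$. This proves Theorem 2(i), and Theorem 1 is the case $\delta=0$.

For Theorem 2(ii), we have $v_n=2\|A\|^2$, so it suffices to show that $\hat\sigma^2\to1$ in probability. The conditional mean of $\|Mu\|^2$, given $X_0$ and the $s_i$, is $b_1\sum_ih_is_i^2=o_P(m)$. The off-diagonal part of $\varepsilon^TM\varepsilon$ has mean zero and variance at most $2m$. Finally, $\sum_i(h_i/m)\varepsilon_i^2\to1$ by truncation, since the weights sum to one and are at most $1/m$. ∎

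**Proof of Proposition 1.** (i) Let $\Gamma_0$ and $\Gamma_1$ be the row blocks of $\Gamma_*$. Let the $k=p-q$ columns of $O$ be an orthonormal basis of the kernel of $\Gamma_0$. Then (A2) holds with
$$\Gamma=\Gamma_1O,\qquad\xi_i=\frac{\sqrt k\,O^TU_i}{\|O^TU_i\|},\qquad s_i^2=\frac{R_i^2\|O^TU_i\|^2}k.$$
Indeed, the remaining part of the $i$th row of $X_1$ is affine in the $i$th row of $X_0$. Also, $\xi_i$ is uniform on a sphere and independent of $X_0$ and the scales. The trace condition forces $k\to\infty$. Hence
$$Es_i^2=1,\qquad Es_i^4=\frac{(k+2)ER^4}{kp(p+2)}\to1,$$
which gives (A3)(b). Condition (A1) is immediate.

(ii) Let $\Lambda=\Sigma_{11}-\Sigma$, so that $0\preceq\Lambda\preceq\Sigma_{11}$. By (C3) and (C4),
$$\|\Lambda\|^2\le\operatorname{tr}(\Lambda\Sigma_{11})=o(n^{-2a}\tau_1).$$
Thus $\tau/\tau_1\to1$. Also $\operatorname{tr}\Sigma^4\le\operatorname{tr}\Sigma_{11}^4$, by monotonicity of eigenvalues. This verifies the hypotheses of (i).

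Under (2.5), $\delta^T\Lambda\delta=o(n^{a-1})$. Consequently,
$$\delta^T\Lambda\Sigma_{11}\Lambda\delta\le(\delta^T\Lambda\delta)\operatorname{tr}(\Lambda\Sigma_{11})=o(\tau/n),\qquad\|\Lambda\delta\|^2\le(\delta^T\Lambda\delta)\|\Lambda\|=o(\sqrt\tau/n).$$
We obtain $b_1\le\delta^T\Sigma_{11}\delta\to0$ and $b_3\le2\delta^T\Sigma_{11}^3\delta+2\delta^T\Lambda\Sigma_{11}\Lambda\delta=o(\tau/n)$, which is (2.3). Finally, $\sqrt{b_2}=\|\Sigma_{11}\delta\|+o(\tau^{1/4}n^{-1/2})$ and $2N/n^2\to1$. The two power functions therefore differ by $o(1)$. ∎

**Proof of Theorem 3.** The test is unchanged by rescaling $A$, so assume $\|A\|=1$. We have $\sum_{i,j}G_{ij}=1$ and $\sum_i\mu_i=2$. The Cauchy–Schwarz inequality gives $F\ge1/2$ and $\sum_iw_i\le4$. Moreover,
$$\|Q\|_{op}\le1,\qquad\|Q\|\le F,\qquad\|Qe_i\|\le\phi_i/\sqrt{w_i}\le F\sqrt{w_i}.\tag{A.8}$$
The first bound holds because the $i$th row sum of $G$ is at most $w_i$. The others use $w_i\ge\mu_i$ and $w_i\ge\phi_i/F$.

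Put $d_i=\sqrt{w_i}\,\sigma_i^2$. Then $\|d\|^2\le4L$ and $v_n=2d^TQd\ge2$. Write $y-Qd=\epsilon=\epsilon^{(0)}+\epsilon^{(1)}+\epsilon^{(2)}$, where
$$\epsilon^{(0)}_i=\frac{(A\varepsilon)_i^2-E(A\varepsilon)_i^2}{\sqrt{w_i}},\qquad\epsilon^{(1)}_i=\frac{2(Au)_i(A\varepsilon)_i}{\sqrt{w_i}},\qquad\epsilon^{(2)}_i=\frac{(Au)_i^2}{\sqrt{w_i}}.$$
Since $E(A\varepsilon)_i^2\le Cw_i$, we have $E\|\epsilon^{(1)}\|^2\le C\zeta$. The last bound in (A.8) gives $\|Q\epsilon^{(2)}\|\le F\zeta$.

For any vector $z$, the variable $z^T\epsilon^{(0)}$ is a centered quadratic form in $\varepsilon$ with matrix $A\operatorname{diag}(z_i/\sqrt{w_i})A$. Its variance is at most $C$ times the squared Frobenius norm of this matrix. Thus
$$\operatorname{Cov}(\epsilon^{(0)})\preceq CV,\qquad V_{ij}=(A^2)_{ij}^2/\sqrt{w_iw_j}.$$
Since $(A^2)_{ij}^2\le(A^2)_{ii}(A^2)_{jj}\le w_iw_j$, we have $\|V\|^2\le\operatorname{tr}A^4$. Hence $E\|Q\epsilon^{(0)}\|^2\le C\|Q^2\|\,\|V\|\le C\kappa^{1/2}$. Altogether,
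$$E\|Q\epsilon\|^2\le C(\kappa^{1/2}+\zeta+F^2\zeta^2).\tag{A.9}$$

Expanding in the eigenbasis of $Q$,
$$\frac{\hat v_n-v_n}2=-\sum_{|\lambda_l|\le\eta}\lambda_l(f_l^Td)^2+\sum_{|\lambda_l|>\eta}\Big\{2(f_l^Td)(f_l^T\epsilon)+\frac{(f_l^T\epsilon)^2}{\lambda_l}\Big\}.$$
The absolute value of the right side is at most
$$\eta\|d\|^2+\frac{2\|d\|\,\|Q\epsilon\|}\eta+\frac{\|Q\epsilon\|^2}{\eta^3}\le2\eta\|d\|^2+\frac{2\|Q\epsilon\|^2}{\eta^3}.$$

We may assume that $\eta$ is below a small constant, since the theorem is otherwise trivial. By (A.9) and Markov's inequality, both $\|Q\epsilon\|^2\le\eta^4$ and $|\varepsilon^TAu|\le\eta$ hold outside an event of probability at most $C\eta^{-4}(\kappa^{1/2}+\zeta+F^2\zeta^2)$. When they hold, $|\hat v_n/v_n-1|\le C\eta$. In that case $S_n>x$ means that $\varepsilon^TA\varepsilon/\sqrt{v_n}$ exceeds a number within $C(1+|x|)\eta$ of $x-\Delta$. Lemma 1 and $\|A\|_{op}^4\le4\kappa$ finish the proof. ∎

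**Proof of Corollary 1.** By (2.1), $N\asymp m^2$. Since $\mu_i\ge h_i/m$, (A.3) and (A.5) give
$$F^2\le\frac{m^2}{\|A\|^4}\sum_{i\ne j}\frac{A_{ij}^4}{h_ih_j}=O_P(m^2/N)=O_P(1).$$
The rate for $\kappa$ follows from (A.5). By (A.7) and the choice of $\eta$, the bound in Theorem 3 tends to zero in probability. By (A.6), $\Delta=2N_sb_2/\sqrt{v_n}+o_P(1)$. ∎

**Proof of Theorem 4.** Let $O$ be an $n\times m$ matrix, depending only on $X_0$, whose orthonormal columns span the range of $M$. Denote its rows by $o_i^T$. Put $\tilde Y=O^TY^*$ and $\tilde Z=O^TX_1=O^TZ$. The entries of $\tilde Z$ are i.i.d. $N(0,1)$ and independent of $X_0$. Under $P_\theta$, given the design,
$$\tilde Y\sim N(0,\sigma_*^2I+B),\qquad B=\vartheta(\tilde Z\tilde Z^T-kI),\qquad\sigma_*^2=1+\vartheta k\to1.$$
Define $\mathcal L\lambda=\sum_i\lambda_io_io_i^T$. A null model with variances $\sigma_*^2+\lambda_i$ gives $\tilde Y$ the covariance $\sigma_*^2I+\mathcal L\lambda$.

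Fix $\rho\in(0,\min(\gamma,1))$, or $\rho=0$ if $\gamma=0$. In the space of symmetric $m\times m$ matrices, let $\mathcal P$ project onto the leading $\lfloor\rho m^2/2\rfloor$ eigenvectors of $\mathcal L\mathcal L^*$.

*Step 1: if $\gamma>0$, these eigenvalues exceed $\epsilon_0/n$ with probability tending to one, for some $\epsilon_0>0$.* The range of $M$ is a uniformly distributed $m$-dimensional subspace of $\mathbf 1_n^\perp$. For this step we may therefore take $o_i=(nS)^{-1/2}(g_i-\bar g)$. Here the $g_i$ are i.i.d. $N(0,I_m)$, and $S$ is their sample covariance with divisor $n$. Since $m/n\to0$, $\|S-I\|_{op}\to0$ in probability.

Let $D$ be symmetric, with zero diagonal and $D\bar g=0$, and let $z=(D_{jl})_{j<l}$. Then
$$n\|\mathcal L^*(S^{1/2}DS^{1/2})\|^2=4z^T\hat\Sigma z,$$
where $\hat\Sigma$ is the sample second-moment matrix of the vectors $(g_{ij}g_{il})_{j<l}$.

By Bryson, Vershynin and Zhao (2021, Theorem 1.5, with tensor order two), the spectral distribution of $\hat\Sigma$ converges weakly to the Marchenko–Pastur law with ratio $1/\gamma$. This law has mass $\min(\gamma,1)$ on $(0,\infty)$, and hence mass above $\rho$ on some interval $(\epsilon_0,\infty)$. The constraint $D\bar g=0$ removes at most $m$ dimensions, and $\|S^{1/2}DS^{1/2}\|^2\le2\|S\|_{op}^2\|z\|^2$. The Courant–Fischer theorem proves the claim.

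*Step 2: the limit experiment.* Put $B_1=\mathcal PB$ and $B_2=B-B_1$. For a symmetric $D$ depending only on $X_0$, the variable $\langle B,D\rangle$ is a centered Gaussian quadratic form with variance $4\theta^2\|D\|^2/m^2$. Its gradient in $\tilde Z$ is $2\vartheta D\tilde Z$. Since $m\le k$, we have $E\|\tilde Z\|_{op}^4\le Ck^2$. The Gaussian Poincaré inequality gives $\operatorname{Var}(\|B_j\|\mid X_0)\le C\vartheta^2k\to0$. Thus, in probability,
$$\|B_1\|^2/2\to\nu_1^2:=\theta^2\rho,\qquad\|B_2\|^2/2\to\nu_2^2:=\theta^2(1-\rho).$$

For a unit vector $x$, $x^TB_jx=\langle B,D\rangle$ with $\|D\|\le1$. By Bernstein's inequality, its absolute value exceeds $C\vartheta\sqrt{km}$ with probability at most $2e^{-3m}$. A $1/4$-net of the sphere with at most $9^m$ points then gives $\|B_j\|_{op}=O_P(m^{-1/2})$.

For real $a$ and $b$, let $Q_{a,b}$ be the joint law of the design and $\tilde Y$ when the conditional law of $\tilde Y$ is $N(0,\sigma_*^2I+aB_1+bB_2)$. We set both matrices to zero on the negligible event that either has operator norm above $m^{-1/4}$. Since $\langle B_1,B_2\rangle=0$, a second-order expansion of the Gaussian likelihood gives, under $Q_{0,0}$,
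$$\log\frac{dQ_{a,b}}{dQ_{0,0}}=aU_{1n}+bU_{2n}-\frac{a^2\nu_1^2+b^2\nu_2^2}2+o_P(1),$$
where $U_{jn}=(\tilde Y^TB_j\tilde Y/\sigma_*^2-\operatorname{tr}B_j)/2$. By Lyapunov's theorem, $(U_{1n},U_{2n})$ converges to independent $N(0,\nu_j^2)$ variables $(U_1,U_2)$.

Choose a subsequence along which the power tends to its upper limit and $(\varphi_n,U_{1n},U_{2n})$ converges in law to $(\varphi,U_1,U_2)$. By Le Cam's third lemma (van der Vaart (1998, Theorem 6.6)), the rejection probability under $Q_{a,b}$ tends to
$$\psi(a,b)=E\big[\varphi\exp\{aU_1+bU_2-(a^2\nu_1^2+b^2\nu_2^2)/2\}\big].$$
The function $\psi(\cdot,0)$ is real analytic, and the limiting power is $\psi(1,1)$. The Neyman–Pearson lemma gives
$$\psi(1,1)\le\Phi\big[\nu_2+\Phi^{-1}\{\psi(1,0)\}\big].\tag{A.10}$$
If $\gamma=0$, then $B_1=0$ and $Q_{1,0}$ is a model in $\mathcal N$ for large $n$. This proves (i) and (ii) in that case.

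*Step 3: if $\gamma>0$, then $Q_{a,0}$ is close to a null model for small $a\theta$.* Work conditionally on $X_0$, on the event of Step 1; off this event take all variances equal to $\sigma_*^2$. Put $\lambda=\mathcal L^+B_1$, where $\mathcal L^+$ is the Moore–Penrose inverse. Then $\mathcal L\lambda=B_1$ and $\lambda_i=\langle B,D_i\rangle$, where the matrices $D_i$ depend only on $X_0$ and satisfy
$$\Big\|\sum_iz_iD_i\Big\|^2\le\frac n{\epsilon_0}\|z\|^2\quad\text{for all }z.$$
Each $\lambda_i$ is thus a centered Gaussian quadratic form with variance at most $C\theta^2$. By the equivalence of moments of such forms, $P(|a\lambda_i|>1/8)\le C_j|a\theta|^j$ for every $j\ge1$. The constants $C_j$ do not depend on $a$ or $\theta$.

Let $\chi(x)=\operatorname{sign}(x)(|x|-1/8)_+$, and define
$$\omega_i=\chi(a\lambda_i)-E\chi(a\lambda_i),\qquad\sigma_i^2=\sigma_*^2+a\lambda_i-\omega_i.$$
Since $E\lambda_i=0$, we have $|\sigma_i^2-\sigma_*^2|\le1/4$. For large $n$ these variances define a model in $\mathcal N$, under which $\tilde Y$ has covariance $\sigma_*^2I+aB_1-\mathcal L\omega$. The Poincaré and Cauchy–Schwarz inequalities give, for every $z$ and every $j\ge1$,
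$$\operatorname{Var}(z^T\omega)\le\frac{4a^2\vartheta^2n}{\epsilon_0}\sum_iz_i^2E\big\{\|\tilde Z\|_{op}^2I(|a\lambda_i|>1/8)\big\}\le C_j|a\theta|^{2j}\|z\|^2.$$
Therefore,
$$E\|\mathcal L\omega\|^2\le C_j|a\theta|^{2j}\operatorname{tr}(\mathcal L^*\mathcal L)=C_j|a\theta|^{2j}\sum_ih_i^2.$$

Now average over $X_0$. Each $h_i/(1-1/n)$ has the Beta$(m/2,q/2)$ law, so $E\sum_ih_i^2\le m(m+2)/n=O(1)$. Both covariance matrices have eigenvalues in $[1/2,2]$ for large $n$. By Pinsker's inequality, the total variation distance between $Q_{a,0}$ and this null model is at most $C_j|a\theta|^j+o(1)$.

*Step 4: conclusion.* For an asymptotically exact test, Step 3 gives $|\psi(a,0)-\alpha|\le C_j|a\theta|^j$ for all $a$ and $j$. All derivatives of the analytic function $\psi(\cdot,0)-\alpha$ vanish at zero, so $\psi(1,0)=\alpha$. Apply (A.10) and let $\rho\uparrow\min(\gamma,1)$ to obtain (i).

Under the hypothesis of (ii), Step 3 gives $\psi(1,0)\le\alpha+C_2\theta^2$. By (A.10), the limiting power is at most $\alpha+\theta\Phi'(z_\alpha)\sqrt{1-\rho}+O(\theta^2)$ for every admissible $\rho$. This proves (ii).

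For (iii), Corollary 1 applies with $\Sigma=I_k$ and $s_i=1$, and gives exactness. Under $P_\theta$, we have $b_j=\|\delta\|^2=\vartheta k\{1+o_P(1)\}$, so $r_n=O_P(m^{c_0/2-1})$. The signal term in (2.4) is $\theta\sqrt{2N}/m+o_P(1)$, and $\liminf2N/m^2\ge1-\gamma$ by (2.1). The lower limit of the power is therefore at least $\Psi^*(\theta)$, and (i) gives the matching upper bound. ∎
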